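# Asynchronous Dynamic Federated Learning with Rotating Device Panels: Global Drift, Local Drift, and Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Hosseinalipour, Chiang and Brinton bounded the average squared gradient norm of asynchronous federated learning (FL) with drifting datasets. Their bound has error floors due to staleness and heterogeneity, and it charges the drift of every device in full. We determine the best achievable value of this quantity, up to one logarithmic factor. Consider $I$ devices, staleness $K$, smoothness $\beta$, dissimilarity $\delta$, and $e$ gradients of variance $\sigma^2$ per upload. Let $\nu$ be the drift rate of the global loss and $\lambda\ge\nu$ that of the local losses. The worst-case error of every protocol is at least of order

$$
K\beta\nu+\sigma\sqrt{\beta\nu/e}+\min\{\sqrt I\,\beta\nu,\ (\sqrt\delta\,\beta\nu)^{2/3}\}+\min\{\beta\lambda,\ I\beta\nu,\ \sqrt{\delta\beta\nu}\}.
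$$

We attain this rate, with an extra factor $\log_2^2(2\lambda/\nu)$ on the entry $\beta\lambda$ only. The main tool is a random schedule that revisits devices at several time scales. We also show that a schedule fixed in advance, with $K\le I/2-1$, suffers an error of order $\min\{\delta,I\beta\lambda\}$ even when the global loss never changes.

## I. Introduction

Edge devices collect and discard data while a model is being trained on them. The server must therefore follow a moving loss, using reports that arrive one at a time and describe the past. The DMA-FL framework of Chang et al. [1] models this situation. Its main theorem [1, Theorem 1] bounds the average squared gradient of the current global loss at the current global model.

### A. Dynamic FL and Practical Considerations

Three effects govern that bound.

*1) Asynchronous aggregations.* Its staleness term does not vanish as the horizon grows. It increases exponentially with the horizon when the product of the staleness and the aggregation weight exceeds one.

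*2) Heterogeneous devices.* Gradient dissimilarity enters as an additive floor. With static data, variance reduction removes such floors by reusing old gradients. Under drift, old gradients belong to losses that no longer exist.

*3) Dynamic data statistics.* The bound sums the drifts of all devices. Local datasets can, however, change quickly while their union changes slowly, as when vehicles exchange routes.

We ask how much of each cost is unavoidable.

## II. Related Work

**Asynchronous FL.** The aggregation rule of [1] is due to Xie et al. [2]. Buffered aggregation is studied in [3], and sharper analyses of asynchronous SGD appear in [4]–[6]. With uniformly sampled devices, dissimilarity costs order $G^{-1/2}$ after $G$ aggregations [4]. Shuffled or cyclic schedules reduce this to $G^{-2/3}$, with a coefficient that grows with the number of devices [6], [7]. These results assume static data.

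**Variance Reduction.** For static non-convex finite sums, SPIDER [8] has a $\sqrt I$ dependence on the number of components. Peng et al. [9] proved this optimal for individually smooth components, and Jiang et al. [10] treat delayed feedback. Federated versions with smooth sample losses are given in [11], [12]. Under bounded variance alone, [12] obtains $I^{2/3}$. All of these analyses require fixed losses.

**Online/Dynamic FL.** Variation budgets, and lower bounds built from independent phases, are due to Besbes et al. [13]. Gradient-based regret for non-convex losses is studied in [14], [15], and dynamic regret in FL in [16]. The closest recent work is that of Dorn et al. [17], who give nearly matching bounds under client-specific drift. Their global loss is convex, their drift is measured on gradients, and every client is contacted. We consider non-convex losses, one-sided drift of loss values, and one stale report per aggregation.

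**Borrowed Ideas.** Our schedule combines partial-replacement surveys [18], multilevel Monte Carlo [19], and the SAGA table [20]. Dyadic gradient differences were used for static problems in [21]. The analysis uses virtual iterates [22]. The lower bounds hide coordinates in flat regions, as in [23], and spread a weak signal over many components, as in [9].

### A. Outline and Summary of Contributions

- We add a random schedule and a server-side correction to the aggregation rule of [1] (Sec. III).
- We bound the convergence measure of [1] without bounded gradients and without staleness or heterogeneity floors (Sec. IV). Three terms have shapes familiar from static problems, and we show that they involve only the *global* drift. The fourth term, the cost of *local* drift, has no static counterpart.
- We prove a lower bound for all protocols that matches up to the factor stated in the abstract. We also prove that schedules fixed in advance cannot achieve our rate (Sec. V).

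## III. System Model

### A. Setup and Overview

As in [1], tasks can be analyzed separately, so we omit the task index. There are $I$ devices and aggregations $g=0,\dots,G-1$, with $G=2T$. At aggregation $g$, the server publishes a model $w^{(g)}\in\mathbb R^M$, may start jobs on devices, and then receives at most one report. The initial model $w^{(0)}$ is given.

A job started on device $i$ at aggregation $g$ uses the dataset held at that moment, as in [1]. It makes at most $e$ stochastic gradient queries to the corresponding loss $F_i^{(g)}$. Earlier datasets are no longer available to it. If its report arrives at aggregation $g'$, its *staleness* is $g'-g$. Throughout, $K\ge1$ is an integer.

Unlike [1], we allow a job to be sent to a busy device. The device draws its mini-batches on reception and queues the computation. The waiting time counts toward staleness.

### B. ML Model Training

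*1) Task Formulation.* The losses $F_i^{(g)}$ are unknown to the server and do not depend on its random choices. With $F^{(g)}=\frac1I\sum_iF_i^{(g)}$, we study

$$
\mathsf{Conv}=\frac1G\sum_{g=0}^{G-1}\mathsf E\|\nabla F^{(g)}(w^{(g)})\|^2. \tag{1}
$$

This is the measure of [1] in the form of its Corollary 1. The general form in [1] weights each model by the number of reported jobs started from it. For the algorithm below, that form is at most twice (1).

*2) Local Updates and Global Aggregations.* The parameters are integers $b\ge8$ and $J\ge0$, an aggregation weight $\alpha$, and a learning rate $\eta$. For $0\le k\le J$, let

$$
h_k=2^kb,\qquad \omega_k=\tfrac1{J+1}+2^{-k/2}+2^{-(J-k)/2}.
$$

For $k<J$, *panel* $k$ has $n_k=\lceil\omega_kh_k/16\rceil$ seats, and $p_k=n_k/h_k$. Put $p_J=1-\sum_{k<J}p_k$. Since $\sum_k\omega_k<8$, we have $p_J\ge\frac12-\frac2b\ge\frac14$. Hence $p_k\ge\omega_k/16$ for all $k\le J$.

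Each seat holds a device and a vector. Initially the devices are independent and uniform, and the vectors are zero. The server also stores vectors $m_1,\dots,m_I$ with mean $\bar m$, called the *table*, and vectors $y_t^0,\dots,y_t^{J-1}$. All of these start at zero.

Step $t$ covers two aggregations, with $w^{(2t)}=w^{(2t+1)}=w_t$. Its jobs start at aggregation $2t$, and each returns the mean of $e$ stochastic gradients at $w_t$.

> **Algorithm 1 (rotating panels), step $t$.**
>
> 1. Set $d_t^k=0$ for $k<J$, and $d_t^J=\bar m$. Draw a level $k_t$ from $(p_0,\dots,p_J)$.
> 2. If $k_t=k<J$, draw a uniform seat of panel $k$, with content $(i,c)$, and a uniform device $i'$. Obtain reports $\hat g$ from $i$ and $\hat g'$ from $i'$. Set $d_t^k=(\hat g-c)/p_k$, and put $(i',\hat g')$ in the seat.
> 3. If $k_t=J$, obtain a report $\hat g$ from a uniform device $i$. Set $d_t^J=\bar m+(\hat g-m_i)/p_J$. If the table is enabled, then set $m_i\leftarrow\hat g$.
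> 4. Set $u_t^J=d_t^J$. For $k=J-1,\dots,0$, set
> $$u_t^k=d_t^k+y_t^k,\qquad y_{t+1}^k=(1-1/h_k)\,y_t^k+u_t^{k+1}/h_k.$$
> 5. With $u_t=u_t^0$ and $\tau=\lfloor K/2\rfloor$, aggregate by
> $$w_{t+1}=(1-\alpha)w_t+\alpha\,(w_{t-\tau}-\eta u_{t-\tau}). \tag{2}$$

Here $w_s=w_0$ and $u_s=0$ for $s<0$. Choosing the devices requires no reports, so jobs are started without waiting. The vector updates are carried out in step order as the reports arrive. If the staleness is at most $K$, everything needed in (2) arrives by aggregation $2(t-\tau)+K\le2t+1$. The models therefore do not depend on the arrival order.

The vector $y^k$ estimates the global gradient averaged over roughly the last $h_k$ steps. A revisit in panel $k$ measures how far the present gradient lies from that average.

## IV. Convergence Analysis

### A. Assumptions and Definitions

**Assumption 1 (Boundedness and Smoothness).** Every $F_i^{(g)}$ is $\beta$-smooth, and $F^{(g)}\ge F^\star$ for all $g$.

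**Assumption 2 (Gradient Noise).** Each query returns an unbiased gradient estimate with fresh randomness and variance at most $\sigma^2$.

**Assumption 3 (Model Dissimilarity).** For all $i,g,w$, we have $\|\nabla F_i^{(g)}(w)-\nabla F^{(g)}(w)\|^2\le\delta$.

In [1], a variance bound is derived from a data variability assumption. We write $\delta_0$ for the average over $i$ of the left side in Assumption 3, at $g=0$ and $w=w^{(0)}$.

### B. Data Evolution

**Definition 1 (Local and Global Concept Drift).** Let $\Delta_i^{(g)},\Delta^{(g)}\ge0$ satisfy, for $1\le g<G$ and all $w$,

$$
\tfrac1I\big(F_i^{(g)}(w)-F_i^{(g-1)}(w)\big)\le\Delta_i^{(g)},\qquad F^{(g)}(w)-F^{(g-1)}(w)\le\Delta^{(g)}.
$$

The losses have *global rate* $\nu$ and *local rate* $\lambda$, where $0<\nu\le\lambda$, if

$$
F^{(0)}(w^{(0)})-F^\star+\sum_g\Delta^{(g)}\le\nu G,\qquad \frac{\delta_0}\beta+\sum_{g,i}\Delta_i^{(g)}\le\lambda G.
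$$

The number $\Delta_i^{(g)}$ is the idle and active drift of [1], accumulated between two aggregations. One can always take $\Delta^{(g)}=\sum_i\Delta_i^{(g)}$, but the global drift may be far smaller. An instance satisfying Assumptions 1–3 and Definition 1 is called *admissible*.

### C. Model Performance Characterization

Definition 1 puts no limit on decreases of a loss, so it does not directly bound changes of gradients. The next lemma charges these changes to differences of loss values, which telescope along the trajectory.

**Lemma 1 (Gradients under One-Sided Drift).** *Let $f$ and $\hat f$ be $\beta$-smooth, with $\hat f\le f+c$ everywhere. For all $x,y$,*

$$
\|\nabla\hat f(x)-\nabla f(y)\|^2\le6\beta\big[f(y)-\hat f(x)+c+\langle\nabla\hat f(x),x-y\rangle+\beta\|x-y\|^2\big].
$$

*Proof.* Put $v=\nabla\hat f(x)-\nabla f(y)$ and $z=y+v/(3\beta)$. Smoothness gives

$$
\hat f(x)+\langle\nabla\hat f(x),z-x\rangle-\tfrac\beta2\|z-x\|^2\le\hat f(z)\le c+f(y)+\frac{\langle\nabla f(y),v\rangle}{3\beta}+\frac{\|v\|^2}{18\beta}.
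$$

Use $\frac\beta2\|z-x\|^2\le\beta\|x-y\|^2+\|v\|^2/(9\beta)$ and rearrange. ∎

**Theorem 1 (Model Convergence).** *There are universal constants $\mu,b_0,C>0$ with the following property. Let $b\ge\max\{K,b_0\}$, $2^J\le b$, $\eta=1/(4\beta)$ and $\alpha=\mu/b$. For every admissible instance and every arrival order with staleness at most $K$, Algorithm 1 with the table disabled satisfies*

$$
\mathsf{Conv}\le C\Big[\,b\beta\nu+\frac{\sigma^2}{eb}+J^2\beta\lambda+\frac{\delta}{2^Jb}\Big]. \tag{3}
$$

*If $2^Jb\ge I$ and the table is enabled, (3) holds with the last term replaced by $\beta\lambda$, and Assumption 3 is not needed.*

*Proof.* See Appendix A. ∎

Below, $\lesssim$ and $\asymp$ hide universal constants.

**Corollary 1 (Tuned Bound).** *For a suitable choice of its parameters, Algorithm 1 satisfies*

$$
\mathsf{Conv}\lesssim\underbrace{K\beta\nu}_{\rm(i)}+\underbrace{\sigma\sqrt{\beta\nu/e}}_{\rm(ii)}+\underbrace{\min\{\sqrt I\beta\nu,(\sqrt\delta\beta\nu)^{2/3}\}}_{\rm(iii)}+\underbrace{\min\{\beta\lambda\log_2^2(2\lambda/\nu),\sqrt{\delta\beta\nu}\}}_{\rm(iv)}. \tag{4}
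$$

*Proof.* See Appendix B. ∎

A comparison with [1, Theorem 1], whose terms are labeled (a)–(f), requires one correction. Its drift term (f) lacks the factor $1/\alpha$ carried by its initial-gap term (a), and the bound fails as printed.

To see this, let $\mathsf H(x)$ equal $\|x\|^2/2$ for $\|x\|\le1$ and $\|x\|-\frac12$ otherwise. This function is convex, 1-Lipschitz and 1-smooth. Take one device with $F^{(g)}(w)=\mathsf H(w-1-gv)$, no staleness, one exact local step, $\eta=1/4$, $\alpha=4v$ and $w^{(0)}=0$. DMA-FL then gives $w^{(g)}=gv$, so $\mathsf{Conv}=1$. Yet the printed bound tends to zero as $v$ and the regularization weight tend to zero. We read (f) with the missing factor restored.

**Interpretation of Results.**

- Term (i) replaces the staleness term (e) of [1]. It is linear in $K$ and vanishes with $\nu$.
- Term (ii) is the cost of mini-batch noise. The bounded-gradient term (d) of [1] has no counterpart.
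- Term (iii) replaces the floor (b) of [1], which has order $e\delta$. It vanishes with $\nu$ and stays bounded as $\delta\to\infty$.
- Term (iv) is the only place where local drift appears, and its coefficient involves neither $I$ nor $K$. Up to the logarithm, local drift is free until it exceeds global drift by the factor $\min\{\sqrt I,(\delta/\beta\nu)^{1/3}\}$.

## V. Limits of Scheduling Optimization

In [1], the convergence bound is minimized over schedules and local training parameters. We now bound what any such optimization can achieve.

### A. Arbitrary Protocols

A *protocol* is any randomized rule that chooses the models, the jobs and the upload order from the reports received so far. It starts at most $2G$ jobs, whereas [1] allows $G+K$. Each job runs a program fixed when the job starts. The program may choose its $e$ queries adaptively and report everything it sees. This includes regularized local SGD and methods with control variates. Define

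$$
\mathcal R=K\beta\nu+\sigma\sqrt{\beta\nu/e}+\min\{\sqrt I\beta\nu,(\sqrt\delta\beta\nu)^{2/3}\}+\min\{\beta\lambda,I\beta\nu,\sqrt{\delta\beta\nu}\}.
$$

**Theorem 2 (Lower Bound).** *Suppose that $G\ge K$, $\beta\nu G\ge\delta+\sigma^2/e$ and $M\ge20eGI$. For every protocol whose reports have staleness at least $K-1$, there is an admissible instance with $\mathsf{Conv}\gtrsim\mathcal R$.*

*Proof.* See Appendix C. ∎

For $K=1$, the staleness condition is empty. The instances for the last term of $\mathcal R$ have exact gradients and strongly convex losses with condition number at most 3.

The entry $I\beta\nu$ is attained by buffering, in the spirit of [3]. The same argument gives a bound for arbitrary schedules.

**Proposition 1 (Buffered Frames).** *Divide time into frames of $L$ aggregations. Suppose that a fixed schedule has, in each complete frame, $m$ jobs that start and are reported within it. Hold the model $w$ during the frame, and then move to $w-\bar g/(12\beta)$, where $\bar g$ is the mean of the $em$ gradients computed at $w$ by these jobs. Then*

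$$
\mathsf{Conv}\le48L\beta\nu+\frac{2\sigma^2}{em}+4\delta.
$$

*The term $4\delta$ can be dropped if the $m$ jobs start simultaneously and are divided equally among all devices.*

*Proof.* See Appendix B. ∎

Consider a link on which a report becomes ready $K-1$ aggregations after its job starts. Ready reports are delivered in order, one per aggregation.

**Corollary 2 (Minimax Rate).** *On this link, under the conditions of Theorem 2, the best worst-case value of $\mathsf{Conv}$ is at least a constant times $\mathcal R$. It is at most a constant times $\mathcal R$ with $\beta\lambda$ replaced by $\beta\lambda\log_2^2(2\lambda/\nu)$. In particular, it is $\Theta(\mathcal R)$ when $\lambda=O(\nu)$.*

*Proof.* The lower bound is Theorem 2. Algorithm 1 has staleness at most $K$ on this link, so (4) applies. Alternatively, use Proposition 1 with simultaneous jobs and $L=m+K$, where $m$ is the least positive multiple of $I$ with $m\ge\sigma/\sqrt{e\beta\nu}$. This gives $\mathsf{Conv}\lesssim(K+I)\beta\nu+\sigma\sqrt{\beta\nu/e}$. Take the better protocol. ∎

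### B. Schedules Fixed in Advance

The scheduling tensor of [1] records the device, start time and upload time of each reported job.

**Theorem 3 (Floor for Fixed Schedules).** *Suppose that $\beta\nu G\ge\delta$. Let the scheduling tensor be fixed before the instance is chosen, with staleness at most $K\le I/2-1$. For any local training and aggregation rules, there is an admissible instance with a time-invariant convex global loss such that*

$$
\mathsf{Conv}\ge\tfrac1{48}\min\{\delta,I\beta\lambda\}.
$$

*Proof.* See Appendix D. ∎

This floor persists as $\nu\to0$ with $\nu G$ fixed, whereas (4) tends to zero. When $\nu=\lambda$ and $\delta$ is large, random scheduling reduces the cost of heterogeneity from $I\beta\nu$ to $\sqrt I\beta\nu$. Some change to the scheduling model of [1] is therefore necessary to obtain (4).

## VI. Conclusion

We separated the costs of global and local drift in asynchronous FL. The resulting minimax rate is determined up to a factor $\log_2^2(2\lambda/\nu)$ in one entry, and we do not know whether that factor is necessary.

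The results are theoretical, and the constants are not optimized. Algorithm 1 stores $O(2^Jb+I)$ vectors, and its tuning uses the problem parameters. Drift that reacts to the identities of the sampled devices is not covered.

## References

[1] Z.-L. Chang, S. Hosseinalipour, M. Chiang, C. G. Brinton, "Asynchronous multi-model dynamic federated learning over wireless networks: Theory, modeling, and optimization," arXiv:2305.13503.

[2] C. Xie, S. Koyejo, I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934.

[3] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," AISTATS, 2022.

[4] A. Koloskova, S. U. Stich, M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," NeurIPS, 2022.

[5] K. Mishchenko, F. Bach, M. Even, B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638.

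[6] R. Islamov, M. Safaryan, D. Alistarh, "AsGrad: A sharp unified analysis of asynchronous-SGD algorithms," arXiv:2310.20452.

[7] A. Mahran, A. Maranjyan, P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," arXiv:2605.13434.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[9] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[10] W. Jiang, D. Yu, Z. Li, "Variance reduction with delayed feedback for non-convex optimization," arXiv:2610.28510.

[11] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

[12] Z. Cheng, X. Huang, P. Wu, K. Yuan, "Momentum benefits non-IID federated learning simply and provably," arXiv:2306.16504.

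[13] O. Besbes, Y. Gur, A. Zeevi, "Non-stationary stochastic optimization," arXiv:1307.5449.

[14] E. Hazan, K. Singh, C. Zhang, "Efficient regret minimization in non-convex games," ICML, 2017.

[15] N. Hallak, "A stationarity-based regret framework for time-varying nonconvex composite optimization," arXiv:2611.27218.

[16] B. Ganguly, V. Aggarwal, "Online federated learning via non-stationary detection and adaptation amidst concept drift," arXiv:2211.12578.

[17] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543.

[18] H. D. Patterson, "Sampling on successive occasions with partial replacement of units," J. Roy. Statist. Soc. B, 1950.

[19] M. B. Giles, "Multilevel Monte Carlo path simulation," Operations Research, 2008.

[20] A. Defazio, F. Bach, S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," NeurIPS, 2014.

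[21] R. Arora et al., "Faster rates of convergence to stationary points in differentially private optimization," ICML, 2023.

[22] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," SIAM J. Optim., 2017.

[23] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

## Appendix A. Proof of Theorem 1

Assume $\mu\le1/3$ and $b_0\ge8$. Until these two constants are fixed in Step 5, the constants hidden by $\lesssim$ do not depend on them. Sums over $t$ run from $0$ to $T-1$. Write

$$
a_{i,t}=\nabla F_i^{(2t)}(w_t),\quad a_t=\nabla F^{(2t)}(w_t),\quad D=\nu G,\quad\Lambda=\lambda G,\quad\sigma_e^2=\sigma^2/e.
$$

The shifted losses $\tilde F^{(g)}=F^{(g)}-F^\star+\sum_{g'>g}\Delta^{(g')}$ are nonnegative and pointwise nonincreasing in $g$, and $\tilde F^{(0)}(w_0)\le D$. Smoothness gives $\|a_0\|^2\le2\beta D$, so

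$$
\frac1I\sum_i\|a_{i,0}\|^2=\delta_0+\|a_0\|^2\le3\beta\Lambda. \tag{5}
$$

All second moments below are finite, by induction on $t$.

### Step 1. Conditional means

Let $\mathcal F_t$ be generated by the levels, the seat choices, and the values $i,c,\hat g$ read in steps before $t$. It excludes the pairs $(i',\hat g')$ still sitting in seats. Write $\mathsf E_t$ for the conditional expectation given $\mathcal F_t$.

A seat's content has no effect on the models until that seat is drawn again. We may therefore postpone sampling the content until then. Given $\mathcal F_t$, a seat last drawn at step $s$ thus holds a uniform device $i$, together with $a_{i,s}$ plus centered noise of variance at most $\sigma_e^2$. For a seat never drawn, read $a_{i,s}$ and $a_s$ as zero.

Let $\bar a_t^k$ be the mean of $a_s$ over the seats of panel $k$ at the start of step $t$. Then

$$
\mathsf E_td_t^k=a_t-\bar a_t^k\quad(k<J),\qquad\mathsf E_td_t^J=a_t.
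$$

Let $V_t$ be the difference formed in step $t$, either $\hat g-c$ or $\hat g-m_i$. If $k_t<J$, let $\tilde V_t=a_t-a_s$ for the chosen seat. This is the conditional mean of $V_t$ given $\mathcal F_t$, the level and the seat. Define the martingale differences

$$
\xi_t^k=d_t^k-\mathsf E_td_t^k\quad(k\le J),\qquad\zeta_t^k=\frac{\mathbf 1\{k_t=k\}}{p_k}\tilde V_t-(a_t-\bar a_t^k)\quad(k<J).
$$

With $\bar u_t=\mathsf E_tu_t$, we have $u_t=\bar u_t+\xi_t^0$. Put

$$
Y_k=\sum_t\mathsf E\big[\|V_t\|^2\mid k_t=k\big],\qquad Z=\sum_{k=0}^J\frac{Y_k}{p_kh_k},\qquad P=\sum_t\mathsf E\|\bar u_t\|^2,\qquad S=P+Z.
$$

### Step 2. Estimation error

Let $\mathsf M_k$ be the linear filter defined by $(\mathsf M_kz)_0=0$ and

$$
(\mathsf M_kz)_{t+1}=(1-1/h_k)(\mathsf M_kz)_t+z_t/h_k.
$$

By construction, $y^k=\mathsf M_ku^{k+1}$. Since $n_k=p_kh_k$,

$$
\bar a_{t+1}^k=\bar a_t^k+\frac{\mathbf 1\{k_t=k\}}{n_k}\tilde V_t=\bar a_t^k+\frac{a_t-\bar a_t^k+\zeta_t^k}{h_k}.
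$$

Hence $\bar a^k=\mathsf M_k(a+\zeta^k)$, and so

$$
u^J-a=\xi^J,\qquad u^k-a=\xi^k+\mathsf M_k(u^{k+1}-a-\zeta^k).
$$

For $k<J$, let $\kappa_k$ be the convolution kernel of $\mathsf M_0\cdots\mathsf M_k$. It is nonnegative, sums to one, and is bounded by $1/h_k$. Thus $\sum_\ell\kappa_k(\ell)^2\le1/h_k$. Unrolling the recursion gives

$$
\bar u_t-a_t=\sum_{s<t}\ \sum_{k<J}\kappa_k(t-s)\,(\xi_s^{k+1}-\zeta_s^k).
$$

The terms for different $s$ are orthogonal. Set $\kappa_{-1}=\kappa_J=0$. The term for $s$ is the conditionally centered version of

$$
p_k^{-1}\big(\kappa_{k-1}(t-s)V_s-\kappa_k(t-s)\tilde V_s\big)\quad\text{at }k=k_s.
$$

By Jensen's inequality for $\tilde V_s$, its second moment is at most

$$
\sum_{k=0}^J\frac2{p_k}\big(\kappa_{k-1}(t-s)^2+\kappa_k(t-s)^2\big)\,\mathsf E\big[\|V_s\|^2\mid k_s=k\big].
$$

Summing over $s$ and $t$, with $h_{k-1}=h_k/2$, gives the first bound below. The second follows from it, and the third holds because centering reduces second moments:

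$$
\sum_t\mathsf E\|\bar u_t-a_t\|^2\le6Z,\qquad\sum_t\mathsf E\|a_t\|^2\le12S,\qquad\sum_t\mathsf E\|\xi_t^0\|^2\le\frac{Y_0}{p_0}\le bZ. \tag{6}
$$

### Step 3. Movement of the model

Define

$$
\gamma=\frac{\alpha\eta}{1+\alpha\tau},\qquad x_t=\frac{w_t+\alpha\sum_{l=1}^\tau(w_{t-l}-\eta u_{t-l})}{1+\alpha\tau},\qquad r_t=w_t-x_t.
$$

Since $\tau\le b$, we have $\alpha\tau\le1/3$ and $\mu/(6b)\le\gamma\beta\le\mu/b$. Rule (2) gives $x_{t+1}=x_t-\gamma u_t$, and $r_t=0$ for $t\le0$. Substituting $w_{t-l}=x_t+r_{t-l}+\gamma\sum_{j=1}^lu_{t-j}$ into the definition of $x_t$ yields

$$
r_t=-\alpha\sum_{l=1}^\tau r_{t-l}+\gamma\sum_{l=1}^\tau\big(1+\alpha(l-1)\big)u_{t-l}. \tag{7}
$$

For deterministic coefficients $|c_l|\le2$, apply Cauchy–Schwarz to $\bar u$, and orthogonality and (6) to $\xi^0$. This gives

$$
\sum_t\mathsf E\Big\|\sum_{l=1}^\ell c_lu_{t-l}\Big\|^2\lesssim\ell^2P+\ell bZ\lesssim(\ell^2+b^2)S. \tag{8}
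$$

Apply the triangle inequality to (7) in the norm $(\sum_t\mathsf E\|\cdot\|^2)^{1/2}$. The first sum on the right has at most $\alpha\tau\le1/3$ times the norm of $r$. Therefore

$$
\beta^2\sum_t\mathsf E\|r_t\|^2\lesssim\mu^2S. \tag{9}
$$

Write $(t-\ell)_+=\max\{t-\ell,0\}$. From $w=x+r$, (8) and (9), for every $\ell\ge1$,

$$
\beta^2\sum_t\mathsf E\|w_t-w_{(t-\ell)_+}\|^2\lesssim\mu^2(1+\ell^2/b^2)S. \tag{10}
$$

### Step 4. Second moments of the differences

Let

$$
Q_{s,t}=\frac1I\sum_i\|a_{i,t}-a_{i,s}\|^2,\qquad\Phi_t=F^{(2t)}(w_t)-F^\star+\sum_{g>2t}\sum_i\Delta_i^{(g)}.
$$

For $s\le t$, apply Lemma 1 to $F_i^{(2s)}$ and $F_i^{(2t)}$, average over $i$, and use Young's inequality:

$$
Q_{s,t}\le6\beta(\Phi_s-\Phi_t)+3\|a_t\|^2+9\beta^2\|w_t-w_s\|^2.
$$

Since $\Phi_t\ge0$ and $\Phi_0\le2\Lambda$, we have $\sum_t(\Phi_{(t-\ell)_+}-\Phi_t)\le2\ell\Lambda$. With (6) and (10),

$$
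\sum_t\mathsf EQ_{(t-\ell)_+,t}\lesssim\ell\beta\Lambda+(1+\mu^2\ell^2/b^2)S. \tag{11}
$$

The age of a stored vector is random and correlated with the trajectory. The next lemma reduces it to deterministic lags.

**Lemma 2 (Random Refresh).** *Let $z_t$ and $m_t$ be $\mathcal F_t$-measurable vectors, with $z_0$ deterministic and $m_0=0$. Given $\mathcal F_t$, suppose that with probability $p=1/h$ the vector $m_{t+1}$ equals $z_t$ plus centered noise of variance at most $\varsigma^2$, and that otherwise $m_{t+1}=m_t$. Put $\pi_\ell=p(1-p)^{\ell-1}$ and*

$$
W=\sum_{\ell\ge1}\pi_\ell\sum_t\mathsf E\|z_t-z_{(t-\ell)_+}\|^2.
$$

*Then $\sum_t\mathsf E\|z_t-m_t\|^2\le3h\|z_0\|^2+3T\varsigma^2+12W$.*

*Proof.* Let $\tilde m_t=\sum_\ell\pi_\ell z_{(t-\ell)_+}$, so that $\tilde m_0=z_0$ and $\tilde m_{t+1}=(1-p)\tilde m_t+pz_t$. Put $v_t=m_t-\tilde m_t$ and $q_t=z_t-\tilde m_t$. Jensen's inequality gives $\sum_t\mathsf E\|q_t\|^2\le W$.

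We have $\mathsf E_tv_{t+1}=(1-p)v_t$ and $\|z_t-m_t\|^2\le\frac32\|v_t\|^2+3\|q_t\|^2$. Splitting into mean and variance,

$$
\begin{aligned}
\mathsf E_t\|v_{t+1}\|^2&\le(1-p)^2\|v_t\|^2+p(1-p)\|z_t-m_t\|^2+p\varsigma^2\\
&\le(1-p/2)\|v_t\|^2+3p\|q_t\|^2+p\varsigma^2.
\end{aligned}
$$

Summing gives $\sum_t\mathsf E\|v_t\|^2\le2h\|z_0\|^2+6W+2T\varsigma^2$, and the claim follows. ∎

For a panel $k<J$, Step 1 shows that

$$
\mathsf E_t\big[\|V_t\|^2\mid k_t=k\big]\le2\sigma_e^2+\frac1{n_k}\sum_{\text{seats}}\frac1I\sum_i\|a_{i,t}-a_{i,s}\|^2,
$$

where $s$ is the step at which the seat was last drawn. Each seat is drawn with probability $1/h_k$. Apply Lemma 2 to each seat, with the stacked vector $z_t=I^{-1/2}(a_{i,t})_{i\le I}$ and $\varsigma=0$. Since $\sum\pi_\ell\ell=h$ and $\sum\pi_\ell\ell^2\le2h^2$, (5) and (11) give

$$
Y_k\lesssim T\sigma_e^2+h_k\beta\Lambda+(1+\mu^2h_k^2/b^2)S. \tag{12}
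$$

If the table is disabled, then $Y_J\le T(\sigma_e^2+\delta)+12S$ by (6). If it is enabled, apply Lemma 2 to each $m_i$, with $z_t=a_{i,t}$, $\varsigma=\sigma_e$ and $h=I/p_J\le4h_J$. Averaging over $i$ shows that (12) then holds for $k=J$ as well.

The three summands of $\omega_k$ give, respectively,

$$
\sum_{k<J}\frac1{p_k}\le32J^2,\qquad\sum_{k\le J}\frac1{p_kh_k}\le\frac{55}b,\qquad\sum_{k\le J}\frac{h_k}{p_k}\le55h_J\le55b^2.
$$

Using also $p_J\ge1/4$, we obtain

$$
Z\lesssim\mathcal N+(1/b+\mu^2)S,\qquad\mathcal N=\frac{T\sigma_e^2}b+J^2\beta\Lambda+\begin{cases}T\delta/h_J&\text{table disabled},\\ \beta\Lambda&\text{table enabled}.\end{cases} \tag{13}
$$

### Step 5. Descent

Smoothness and the inequality $-2\langle v,u\rangle\le\|v-u\|^2-\|u\|^2$ give

$$
\mathsf E_t\tilde F^{(2t)}(x_{t+1})\le\tilde F^{(2t)}(x_t)-\frac\gamma2(1-\gamma\beta)\|\bar u_t\|^2+\gamma\beta^2\|r_t\|^2+\gamma\|\bar u_t-a_t\|^2+\frac{\beta\gamma^2}2\mathsf E_t\|\xi_t^0\|^2.
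$$

The loss values telescope because $\tilde F^{(g)}$ is nonnegative and nonincreasing in $g$. By (6) and (9),

$$
P\lesssim b\beta D/\mu+\mu^2S+Z.
$$

Combining this with (13), there is a universal $C_1$ such that

$$
S\le C_1(b\beta D/\mu+\mathcal N)+C_1(1/b+\mu^2)S.
$$

Fix $\mu$ and $b_0$ with $C_1(1/b_0+\mu^2)\le1/2$. Then $S\lesssim b\beta D+\mathcal N$. By (6), this bounds the contribution of the even aggregations to $G\,\mathsf{Conv}$.

For the odd aggregations, Lemma 1 with $x=y=w_t$ gives

$$
\|\nabla F^{(2t+1)}(w_t)\|^2\le2\|a_t\|^2+12\beta\big[\tilde F^{(2t)}(w_t)-\tilde F^{(2t+1)}(w_t)\big].
$$

For $t<T-1$, monotonicity and smoothness give

$$
\tilde F^{(2t+1)}(w_t)\ge\tilde F^{(2t+2)}(w_{t+1})-\frac{\|a_{t+1}\|^2}{2\beta}-\beta\|w_{t+1}-w_t\|^2.
$$

For $t=T-1$, use nonnegativity. By (6) and (10), the odd aggregations contribute $O(\beta D+S)$. Dividing by $G$ proves the theorem. ∎

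## Appendix B. Proofs of Corollary 1 and Proposition 1

Here and in Appendix C, let $\Xi=\delta/(\beta\nu)$.

*Corollary 1.* Let $b$ be the least power of two that is at least

$$
b_0+K+\sigma/\sqrt{e\beta\nu}+\min\{I^{1/2},\Xi^{1/3}\}.
$$

Take $2^J=b$, and enable the table exactly when $b^2\ge I$. If it is disabled, then $b\ge\Xi^{1/3}$, so $\delta/b^2\le b\beta\nu$.

Put $x=\lambda/\nu$. Since $\log_2^2y\le2y$ for $y\ge1$, we have $J^2x\le2x\log_2^2x+4b$. Theorem 1 now gives (4) with the first entry of (iv).

For the second entry, disable the table and take $J=0$ and $b=\lceil b_0+K+\sigma/\sqrt{e\beta\nu}+\Xi^{1/2}\rceil$. ∎

*Proposition 1.* Consider a complete frame with first index $g_0$, last index $g_1$ and model $w$, and condition on its past. Put $d=\tilde F^{(g_0)}(w)-\tilde F^{(g_1)}(w)\ge0$ and $a=\nabla F^{(g_1)}(w)$. By Lemma 1, $\|\nabla F^{(g)}(w)-a\|^2\le6\beta d$ throughout the frame. Hence

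$$
\mathsf E\|\bar g-a\|^2\le12\beta d+\mathcal E,\qquad\mathcal E=2\delta+\sigma^2/(em).
$$

For simultaneous, equally divided jobs, $\mathsf E\bar g$ is itself a global gradient, and $2\delta$ can be omitted. Smoothness gives, for the next model $w^+$,

$$
\tilde F^{(g_0)}(w)-\mathsf E\tilde F^{(g_1)}(w^+)\ge d+\frac{\|a\|^2-\mathsf E\|\bar g-a\|^2}{24\beta}\ge\frac d2+\frac{\|a\|^2-\mathcal E}{24\beta}.
$$

Thus every $g$ in the frame satisfies

$$
\|\nabla F^{(g)}(w)\|^2\le2\|a\|^2+12\beta d\le48\beta\big[\tilde F^{(g_0)}(w)-\mathsf E\tilde F^{(g_1)}(w^+)\big]+2\mathcal E.
$$

In a final incomplete frame, use $\|\nabla F^{(g)}(w)\|^2\le2\beta\tilde F^{(g_0)}(w)$. Summing and telescoping gives $G\,\mathsf{Conv}\le48L\beta D+2G\mathcal E$. ∎

## Appendix C. Proof of Theorem 2

It suffices to prove each of the four terms of $\mathcal R$ separately. By translation, take $w^{(0)}=0$.

We use random instances with $\lfloor G/m\rfloor$ phases of length $m\le G$. The losses are constant within a phase and are frozen after the last one. A *jump* is the supremum norm of a change between phases. Since $\delta\le\beta\lambda G$, Assumption 3 and Definition 1 hold whenever:

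- the initial gap and each global jump are at most $m\nu$;
- each local jump is at most $m\lambda/2$;
- the dissimilarity is at most $\delta/2$.

The phases cover at least half of all aggregations. Suppose that at each of them $\|\nabla F^{(g)}(w^{(g)})\|\ge\epsilon/2$ with probability at least $1/8$. Then some realization of the instance has $\mathsf{Conv}\ge\epsilon^2/64$.

### A. Staleness and Noise

In each phase, draw an independent uniform sign $s$. Give all devices the loss $\epsilon r\,\mathsf H(w_1/r-s)$, where $w_1$ is the first coordinate, $r=\epsilon/\beta$ and $\epsilon^2=m\beta\nu/4$. The initial gap and the jumps are at most $2\epsilon r=m\nu/2$. The gradient has norm $\epsilon$ whenever $sw_1\le0$.

First take $m=K$. No report from a phase can affect a model published in that phase. Hence $sw_1\le0$ with probability at least $1/2$, which proves the term $K\beta\nu$.

Next take $m=\lfloor\sigma/\sqrt{e\beta\nu}\rfloor\le G$. If $m=0$, the noise term is below $\beta\nu$ and is already covered. Otherwise, add $N(0,\sigma^2)$ noise to the first gradient coordinate. During a phase, the server sees at most $me$ answers whose conditional law depends on $s$. By the chain rule, the Kullback–Leibler divergence between the two signs is at most $2me\epsilon^2/\sigma^2\le1/2$. By Pinsker's inequality, any guess of $s$ fails with probability at least $1/4$. This proves the noise term.

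### B. Hidden Columns

The remaining instances have exact gradients. Let $q$ be a positive multiple of 4 with $n=q^2\le I$, and set $m=n/16$. Form $n$ groups of $\lfloor I/n\rfloor$ devices. Together they contain a fraction $\pi\ge1/2$ of all devices.

A *column* is generated by drawing a uniform sign $s$, and then assigning signs to the groups uniformly, subject to their sum being $sq$. Let $\theta_i$ be the sign of the group of device $i$, or zero for a device outside the groups. Then $\frac1I\sum_i\theta_i=\pi s/q$.

Take a set of $N$ labels $z$, with independent columns $(s_z,\theta_{\cdot,z})$. In each phase, draw an independent uniform *active* label $z^\star$.

**Lemma 3.** *Suppose that each query touches at most $N/(4eG)$ labels, determined by its point and the active label of its phase, and that its answer depends on no other columns. Suppose also that the loss of device $i$ depends on the active column only through $\theta_{i,z^\star}$. Then any guess of $s_{z^\star}$ based on $z^\star$ and a model published in that phase fails with probability at least $1/8$.*

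*Proof.* Jobs started before the phase make at most $2eG$ queries, and these are independent of $z^\star$. With probability at least $1/2$, none of them touches $z^\star$.

Condition on the protocol's randomness, all active labels, and all columns except column $z^\star$. The run does not depend on that column until it is first touched. The event above is therefore determined by the conditioning. On this event, the column retains its original law, and the published model depends on it through at most $m$ adaptively chosen group signs.

Suppose that $l<m$ distinct groups have been read. Under either value of $s_{z^\star}$, at least $(n-q)/2-n/16\ge n/4$ groups of each sign remain. The probability that a new group is positive thus lies in $[1/4,3/4]$. It differs between the two hypotheses by $q/(n-l)\le16/(15q)$.

Bounding the Kullback–Leibler divergence by the chi-square divergence, each new sign contributes at most $\frac{16}3\big(\frac{16}{15q}\big)^2\le8/n$. The total is at most $1/2$. By Pinsker's inequality, the conditional error probability is at least $1/4$. ∎

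Fix a smooth radial cutoff $\chi:\mathbb R^M\to[0,1]$ that equals one for $\|x\|\le1$ and zero for $\|x\|\ge2$. Taking it to be a fixed function of $\|x\|^2$ makes the norms of its gradient and Hessian bounded independently of $M$.

### C. The Third Term: Moving to an Unexplored Site

Let $q$ be the largest multiple of 4 not exceeding $\min\{I^{1/2},\Xi^{1/3}\}$. If $q=0$, the term is $O(\beta\nu)$ and is already covered. Otherwise $m\le\Xi\le G$.

The labels form a maximal 5-separated subset of the ball of radius 10. Comparing volumes gives $N\ge2^M\ge4eG$. Let $\phi(x)=x_1\chi(x)$, and let $c_1\ge1$ be a universal bound on its gradient and Hessian. Set $r=2c_1q\epsilon/\beta$ and

$$
F_i(w)=\epsilon r\Big[q\sum_z\theta_{i,z}\,\phi(w/r-z)+2c_1\mathsf H(w/r-z^\star)\Big].
$$

The translates of $\phi$ have disjoint supports. Hence $F_i$ is $\beta$-smooth, and each query touches at most one label. The global gradient is

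$$
\nabla F(w)=\epsilon\Big[\pi\sum_zs_z\nabla\phi(w/r-z)+2c_1\nabla\mathsf H(w/r-z^\star)\Big].
$$

Put $y=w/r-z^\star$. If $\|y\|>1$, then $\|\nabla F(w)\|\ge c_1\epsilon$. If $\|y\|\le1$, the first coordinate of the gradient is $\epsilon(\pi s_{z^\star}+2c_1y_1)$. A gradient norm below $\epsilon/2$ therefore forces $y_1s_{z^\star}<0$, which identifies $s_{z^\star}$. By Lemma 3, the norm is at least $\epsilon/2$ with probability at least $1/8$.

All labels lie in a ball of radius 10 and $\mathsf H$ is 1-Lipschitz. The initial gap and all jumps are therefore $O(\epsilon r)=O(q\epsilon^2/\beta)$. The dissimilarity is $O(q^2\epsilon^2)$. Since $q^3\le\Xi$, the instance is admissible for $\epsilon^2=cq\beta\nu$ with a small universal $c$. This proves the third term.

### D. The Fourth Term: Uncovering a Linear Term

In this construction, a small change of the global loss exposes a slope that was hidden near the origin. A larger change of the local losses masks its sign.

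Let $q$ be the largest multiple of 4 with $q^2\le\min\{\lambda/\nu,I,\Xi^{1/2}\}$. As before, we may assume $q\ge4$, and then $m\le G$. The labels are the $M$ coordinates.

Fix a smooth function $\psi$ with $\psi(y)=0$ for $|y|\le1$ and $\psi(y)=y$ for $|y|\ge2$. With $R=qr$, set

$$
F_i(w)=\frac\beta4\|w\|^2+\epsilon\,\chi(w/R)\,B_i(w),\qquad B_i(w)=q\,\theta_{i,z^\star}w_{z^\star}+\pi r\sum_{z\ne z^\star}s_z\psi(w_z/r).
$$

We have $|\psi(y)|\lesssim y^2$, $|\psi'(y)|\lesssim|y|$ and $|\psi''(y)|\lesssim1$. On $\|w\|\le2R$, it follows that

$$
|B_i|\lesssim qR,\qquad\|\nabla B_i\|\lesssim q,\qquad\|\nabla^2B_i\|\lesssim1/r.
$$

For a universal $c_2\ge1$, the second summand of $F_i$ therefore has gradient norm at most $c_2q\epsilon$ and Hessian norm at most $c_2\epsilon/r$. Choose $r=4c_2\epsilon/\beta$. All Hessian eigenvalues of $F_i$ then lie in $[\beta/4,3\beta/4]$. The global loss is

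$$
F(w)=\frac\beta4\|w\|^2+\pi\epsilon\,\chi(w/R)\Big[s_{z^\star}w_{z^\star}+r\sum_{z\ne z^\star}s_z\psi(w_z/r)\Big].
$$

If $\|w\|>R$, then $\|\nabla F(w)\|\ge\beta R/2-c_2q\epsilon\ge\epsilon$. If $\|w\|\le R$, coordinate $z^\star$ of the gradient is $\beta w_{z^\star}/2+\pi\epsilon s_{z^\star}$. A gradient norm below $\epsilon/2$ again identifies $s_{z^\star}$.

A query with $\|w\|\ge2R$ touches no label. Any other query touches the active label and the coordinates with $|w_z|>r$. There are at most $1+4q^2\le5I\le M/(4eG)$ of these, so Lemma 3 applies.

It remains to check admissibility.

- In every phase, $F(0)=0$ and $\|\nabla F(0)\|\le\epsilon$. Strong convexity allows $F^\star=-2\epsilon^2/\beta$.
- A global jump is at most $2\epsilon r\sup_y|y-\psi(y)|=O(\epsilon^2/\beta)$.
- A local jump is $O(\epsilon qR)=O(q^2\epsilon^2/\beta)$.
- The dissimilarity is $O(q^2\epsilon^2)$.

Since $m=q^2/16$, it suffices that $\epsilon^2\le c\min\{q^2\beta\nu,\ \beta\lambda,\ \delta/q^2\}$ for a small universal $c$. By the choice of $q$, this minimum equals $q^2\beta\nu$. Finally, $q^2\beta\nu\asymp\min\{\beta\lambda,I\beta\nu,\sqrt{\delta\beta\nu}\}$, which proves the fourth term. ∎

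## Appendix D. Proof of Theorem 3

Take $w^{(0)}=0$. Let $\mathcal S_g$ be the set of devices that start, at aggregation $g$, a job that is eventually reported. At most one report arrives per aggregation, so $|\mathcal S_g|\le K+1\le I/2$ and $\sum_g|\mathcal S_g|\le G$.

Put $\theta_i^{(g)}=0$ for $i\in\mathcal S_g$, and $\theta_i^{(g)}=I/(I-|\mathcal S_g|)\in[1,2]$ otherwise. These numbers average to one over $i$, and $\sum_i|\theta_i^{(g)}-1|=2|\mathcal S_g|$.

Draw a single uniform sign $s$. With $\epsilon^2=\min\{\delta,I\beta\lambda\}/24$ and $r=3\epsilon/\beta$, define

$$
F_i^{(g)}(w)=\epsilon r\Big[\mathsf H(w_1/r)+\theta_i^{(g)}\big(\mathsf H(w_1/r-s)-\mathsf H(w_1/r)\big)\Big].
$$

These losses are $\beta$-smooth, with dissimilarity at most $\epsilon^2$. The global loss equals $\epsilon r\,\mathsf H(w_1/r-s)$ at all times, and its initial gap is $\epsilon r/2\le\delta/\beta\le\nu G$. The total local drift is at most

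$$
\frac{\epsilon r}I\sum_{g,i}\big|\theta_i^{(g)}-\theta_i^{(g-1)}\big|\le\frac{4G\epsilon r}I\le\frac{\lambda G}2.
$$

Also $\delta_0/\beta\le\lambda G/2$, so the instance is admissible.

Every reported job sees the loss $\epsilon r\,\mathsf H(w_1/r)$, so the published models are independent of $s$. At each aggregation, $sw_1^{(g)}\le0$ with probability at least $1/2$, and the global gradient then has norm $\epsilon$. For one of the two signs, $\mathsf{Conv}\ge\epsilon^2/2$. ∎
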